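# How far can the 100% rule be improved? Tight bounds for black-box MILP sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bounded mixed-integer linear program that is accessed only through re-optimization queries, and let $k$ of its objective function coefficients vary. The 100% rule certifies boxes of simultaneous changes, but it can be conservative by a factor of $k$. We determine, up to absolute constants, the smallest factor that can be guaranteed for all boxes at once with $N$ queries, for $k^7\le N\le e^k$. For polynomial $N$ in this range, the order of the factor is $\sqrt k$ if each of the $k$ variables is at an end of its feasible range, as binary variables are. For general variables it is $k^{2/3}/\ln^{1/3}k$ on symmetric boxes and $k/\ln k$ on arbitrary boxes. The upper bounds are deterministic, and the lower bounds allow randomization.

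## 1 Introduction

A sensitivity report tells the decision maker how much the data of a model may change before the recommended solution must be revised. For *mixed-integer linear programming (MILP)*, such a report is produced by re-optimization, and the number of re-optimizations is a natural measure of its cost. This paper asks how accurate a report on the objective function coefficients can be within a given budget.

Andersen, Boomsma, and Nielsen [2023] provide two extremes. They obtain the exact sensitivity region of $k$ coefficients from at most $2^k$ multi-objective problems. They also extend the *100% rule* to MILP. This rule needs only the $k$ individual sensitivity intervals, but it may understate the permissible changes by a factor of $k$. We determine the tradeoff between these extremes.

We study the problem $\max\{\nu(x)\mid x\in\mathcal X\}$ with $\nu(x)=cx$, where $x$ collects the integer and the continuous variables. The data are rational, $\mathcal X$ is nonempty and bounded, and $x^*$ is a given optimal solution. The coefficients with indices in $K=\{1,\dots,k\}$ vary. Each $x\in\mathcal X$ has an *objective point*

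$$(u,g)=\big(x_K-x_K^*,\ \nu(x^*)-\nu(x)\big),$$

and $\mathcal Z$ denotes the set of these points. The changes for which $x^*$ stays optimal form the *sensitivity region*

$$\Omega=\{\Delta\in\mathbb R^k\mid \Delta u\le g,\ (u,g)\in\mathcal Z\}.$$

A report should tell whether a box of independent changes lies in $\Omega$, and it is prepared before the box is known. Its *loss* is the factor by which a box inside $\Omega$ may have to be shrunk before the report accepts it. The MILP is treated as a black box. It may be re-solved with a new objective, new variable bounds or convex constraints in objective space, but it may not be inspected or given new integer variables. Only the queries are counted.

Let the budget be $N$ queries, with $k^7\le N\le e^k$, and put $n=k/\ln N$. Theorem 3 gives the best possible loss up to absolute constants, and Table 1 lists its main cases. An instance is *one-sided* if each of the $k$ variables attains its smallest or largest feasible value at $x^*$. This always holds for binary variables.

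Table 1: Order of the best possible loss.

| Instances | Boxes | Budget $N$ | Budget $k^a$, fixed $a\ge7$ |
|---|---|---|---|
| one-sided | arbitrary or symmetric | $\sqrt{n\ln(en)}$ | $\sqrt k$ |
| general | symmetric | $n^{2/3}\ln^{1/3}(en)$ | $k^{2/3}/\ln^{1/3}k$ |
| general | arbitrary | $n$ | $k/\ln k$ |

Thus, for general variables and arbitrary boxes, no black-box procedure with a polynomial budget improves on the 100% rule by more than a logarithmic factor. In the other two cases, a power of $k$ can be gained. The last two rows are the ends of a single formula: if upward and downward tolerances differ by a factor of at most $\kappa\le n$, the best loss has order $(\kappa n^2\ln(en/\kappa))^{1/3}$. We also give an explicit rule for one-sided instances that has loss $\sqrt{2k}$ and needs only $O(k\ln k)$ re-solves beyond the individual intervals.

The remainder is laid out as follows. Section 2 reviews earlier work, and Section 3 defines boxes, rules and queries. We construct improved rules in Section 4 and treat special cases in Subsection 4.4. Section 5 proves the matching lower bounds, and Section 6 concludes.

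## 2 Literature review

The 100% rule for linear programming (LP) is due to Bradley, Hax, and Magnanti [1977], and its MILP version to Andersen et al. [2023]. Recently, Fampa and Lee [2026] have enlarged the certified set for the right-hand side of an LP without using more information than the individual intervals. Our question is what additional re-optimizations can add to these intervals.

A second line of work is the tolerance approach of Wendell [1985], which describes independent changes by a box. Extensions to asymmetric boxes and boxes of maximal volume include Wondolowski [1991], Wang and Huang [1993] and Filippi [2005], while Chakravarti and Wagelmans [1998] treat binary programs. These papers compute particular boxes, whereas we require a guarantee for all boxes at once.

Other methods reuse the branch and bound tree, see Schrage and Wolsey [1985], Dawande and Hooker [2000] and Deza, Badilla, and Dey [2026]. They look inside the solver and are not covered by our lower bounds. The bounds do cover the multi-objective approach when it is implemented by scalarization, for example with the weighted sum method of Bökler and Mutzel [2015].

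Oracle lower bounds for convex bodies include those of Bárány and Füredi [1987] for the volume. Brieden et al. [2001] show that Euclidean radii can be approximated in oracle-polynomial time within order $\sqrt{k/\ln k}$, and no better. Khot and Naor [2008] obtain this order for the $\ell_1$ diameter. By polarity, the latter problem corresponds to scaling one symmetric box that is *known in advance*. Our exponent $2/3$ shows that preparing for all symmetric boxes is harder. Barvinok [2014] bounds the number of vertices needed to approximate a convex body, but does not consider finding them by queries.

The closest work to our one-sided case concerns the approximation of a set function on all sets, see Goemans, Harvey, Iwata, and Mirrokni [2009], Badanidiyuru et al. [2012] and Cohavi and Dobzinski [2017]. With value or demand queries, these papers obtain a factor of $\sqrt k$ up to logarithms. The exponent $1/2$ is therefore to be expected. Our separation of large and small coordinates is in the spirit of Cohavi and Dobzinski [2017], and planting a random set is a standard device for lower bounds [Goemans et al., 2009, Svitkina and Fleischer, 2011]. Further borrowed ideas are credited where they are used.

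We are not aware of earlier bounds of this kind for MILP sensitivity analysis. In particular, the exponent $2/3$, the dependence on $\kappa$, and the tradeoffs without logarithmic gaps appear to be new.

## 3 Black-box sensitivity analysis

We use signed indices $j\in K^\pm=\{\pm1,\dots,\pm k\}$. For a vector $v\in\mathbb R^k$ we write $v_{-i}=-v_i$ and $v_j^+=\max\{v_j,0\}$. The unit vectors are $e_i$, and $e_{-i}=-e_i$. The sensitivity interval of coefficient $i$ is denoted by $[-r_{-i},r_i]$, so that $r_j=\sup\{\theta\mid\theta e_j\in\Omega\}$. The instance is one-sided if and only if $r_i=\infty$ or $r_{-i}=\infty$ for every $i$.

**Definition 1.** Given $2k$ nonnegative tolerances $t=(t_j:j\in K^\pm)$, the *box* $D(t)=\prod_{i\in K}[-t_{-i},t_i]$ is *safe* if $D(t)\subseteq\Omega$. For $1\le\kappa<\infty$, it is a *$\kappa$-box* if $t_j\le\kappa t_{-j}$ for all $j$. Every box is an $\infty$-box.

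The symmetric boxes are the $1$-boxes. Note that

$$\max\{\Delta u\mid\Delta\in D(t)\}=\sum_{j\in K^\pm}t_ju_j^+. \tag{1}$$

**Definition 2.** A *rule* accepts or rejects each box. It has *loss* at most $\alpha\ge1$ on $\kappa$-boxes if every accepted $\kappa$-box is safe, and $D(t/\alpha)$ is accepted whenever $D(t)$ is a safe $\kappa$-box.

The 100% rule accepts $D(t)$ if $\sum_{i\in K}\max\{t_i/r_i,\,t_{-i}/r_{-i}\}\le1$, where $0/0=0$. A safe box has $t_j\le r_j$ for all $j$, and so the loss is at most $k$.

**Example 1.** Consider the binary programs

$$\max\Big\{-\sum_{i\in K}x_i\ \Big|\ \sum_{i\in K}x_i\le1\Big\}\quad\text{and}\quad\max\{-x_0\mid x_i\le x_0,\ i\in K\}.$$

In both, $x^*=0$ and every sensitivity interval is $(-\infty,1]$. The box $[-\theta,\theta]^k$ is safe for $\theta\le1$ in the first program, but only for $\theta\le1/k$ in the second. Hence, no rule based on the intervals alone has loss below $k$. □

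**Definition 3.** A *query* is one of the following.

1. A *range query* specifies $d\in\mathbb R^k$. It returns $\theta=\sup\{\theta'\mid\theta'd\in\Omega\}$ and, if $\theta<\infty$, a point $(u,g)\in\mathcal Z$ with $du>0$ and $\theta du=g$.
2. A *re-solve* specifies $\Delta\in\mathbb R^k$, $\lambda\ge0$, and lower and upper bounds on the $u_i$. It returns a maximizer of $\Delta u-\lambda g$ among the points of $\mathcal Z$ within the bounds. It is *plain* if $\lambda=1$ and there are no bounds.
3. A *convex scalarization* specifies a closed convex set $C\subseteq\mathbb R^{k+1}$ and a convex function $f:\mathbb R^{k+1}\to\mathbb R$. It returns a minimizer of $f$ over $\mathcal Z\cap C$.

The last two types report infeasibility when it occurs.

A range query amounts to the bi-objective analysis of Andersen et al. [2023] for the auxiliary variable $du$. Re-solves include weighted sums and variable fixing. Convex scalarizations include re-solves as well as the $\varepsilon$-constraint and Chebyshev methods.

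A *procedure* knows $k$, $\kappa$, $c_K$ and $x_K^*$. It makes queries, possibly adaptively and at random, and then outputs a rule. It *achieves* loss $\alpha$ on a class of instances if its rule has loss at most $\alpha$ with probability at least $2/3$, for every instance in the class and every way of breaking ties in the answers.

One might prefer to approximate $\Omega$ itself rather than its boxes. This is impossible without exponentially many queries.

**Proposition 1.** *Let $1\le N\le e^{k/32}/10$ and $1\le\alpha<\infty$. No procedure with $N$ queries outputs, with probability at least $2/3$ on every binary program with a unique optimal solution, a set $\hat\Omega$ with $\Omega/\alpha\subseteq\hat\Omega\subseteq\Omega$.*

*Proof.* See Appendix A. □

Our bounds are expressed by the following functions of $n\ge1$, where $\bar\kappa=\min\{\kappa,n\}$:

$$\Phi_\kappa(n)=\big(\bar\kappa\,n^2\ln(en/\bar\kappa)\big)^{1/3}\quad\text{and}\quad\Psi(n)=\sqrt{n\ln(en)}.$$

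Note that $\Phi_\kappa(n)=n$ for $\kappa\ge n$.

## 4 Improving the 100% rule

This section constructs the rules. The idea is to find weights such that every solution exceeds a multiple of the weights in only a few coordinates. The weights account for the other coordinates, and the few exceptional ones are covered by analyzing small groups of coefficients.

All our procedures start with the $2k$ range queries $d=e_j$. A box with $t_j>0=r_j$ for some $j$ is unsafe at every scale and is rejected. The other boxes are called *admissible*. Define

$$E=\{j\mid0<r_j<\infty\}\quad\text{and}\quad\mathcal Y=\{u/g\mid(u,g)\in\mathcal Z,\ g>0\}\cup\{0\}.$$

Let $\hat{\mathcal Y}\subseteq\mathcal Y$ consist of $0$ and the vectors $u/g$ obtained from the answers so far. If $r_j>0$, then $y_j\le1/r_j$ on $\mathcal Y$, and $u_j\le0$ whenever $(u,0)\in\mathcal Z$. For $j\in E$, the bound $1/r_j$ is attained in $\hat{\mathcal Y}$. Put

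$$\rho(t)=\sup_{y\in\mathcal Y}\sum_{j\in E}t_jy_j^+\quad\text{and}\quad\hat\rho(t)=\max_{y\in\hat{\mathcal Y}}\sum_{j\in E}t_jy_j^+.$$

Both functions are monotone, positively homogeneous and subadditive. Moreover, $\hat\rho\le\rho$, and further queries can only increase $\hat\rho$. By (1), an admissible box is safe if and only if $\rho(t)\le1$. This gives the following lemma.

**Lemma 1.** *If $\rho(t)\le\alpha\hat\rho(t)$ for all admissible $\kappa$-boxes, then accepting the admissible boxes with $\alpha\hat\rho(t)\le1$ gives loss at most $\alpha$ on $\kappa$-boxes.*

To *test* $\Delta$ is to make a plain re-solve at $\Delta$. We only test nonnegative combinations of vectors $e_j$ with $r_j>0$. If the optimal value is $0$, the test passes, and $\Delta y\le1$ on $\mathcal Y$. Otherwise it fails and returns a point with $\Delta u>g$. This forces $g>0$, so $\hat{\mathcal Y}$ now contains a vector $y$ with $\Delta y>1$.

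### 4.1 Balanced weights

The next lemma applies the Frank–Wolfe method to $\sum_j\ln w_j$, in the manner of the rounding algorithm of Khachiyan [1996]. Maximizers of this function also underlie the factorization theorem of Lozanovskii [1969].

**Lemma 2.** *Let $F\subseteq E$ with $|F|=m\ge1$, and let $\epsilon\in[0,1]$. If $\epsilon>0$, assume that $r_{-j}>0$ for $j\in F$. Define $a(y)=(y_j^++\epsilon y_{-j}^+:j\in F)$, and let $\Sigma\subseteq[-\epsilon,1]^F$ be finite and nonempty. With at most $|\Sigma|(1+11m\ln m)$ tests, one finds a positive vector $w\in\operatorname{conv}\{a(y)\mid y\in\hat{\mathcal Y}\}$ such that*

$$\sum_{j\in F}\sigma_j\frac{y_j}{w_j}\le2m,\qquad\sigma\in\Sigma,\ y\in\mathcal Y. \tag{2}$$

*Proof.* The maximum $M_j$ of $a_j$ on $\mathcal Y$ is positive, and it is attained at some $y^j\in\hat{\mathcal Y}$ found by the range queries. Start with $w=\frac1m\sum_{j\in F}a(y^j)$, so that $w_j\ge M_j/m$.

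In each round, test $\frac1{2m}\sum_{j\in F}\sigma_je_j/w_j$ for all $\sigma\in\Sigma$. If all tests pass, then (2) holds. Otherwise, we obtain $y$ and $\sigma$ with

$$\sum_{j\in F}a_j(y)/w_j\ge\sum_{j\in F}\sigma_jy_j/w_j>2m.$$

Replace $w$ by $(mw+a(y))/(m+1)$. This multiplies $\prod_jw_j$ by

$$\Big(1+\frac1m\Big)^{-m}\prod_{j\in F}\Big(1+\frac{a_j(y)}{mw_j}\Big)>\frac3e>e^{1/11}.$$

Since $w_j\le M_j$ throughout, there are at most $11m\ln m$ updates. □

### 4.2 Varying a few coefficients

We first approximate $\rho$ within a constant factor on a given small set of indices.

**Lemma 3.** *Let $J\subseteq E$ with $|J|=m\ge1$. At most $e^{3m}$ tests ensure that $\rho(t)\le4\hat\rho(t)$ for all $t$ supported on $J$.*

*Proof.* Apply Lemma 2 with $F=J$, $\epsilon=0$ and $\Sigma=\{0,1\}^J$. Vector operations below are componentwise on $J$. By (2), $\rho(1/w)\le2m$.

Next, test $\frac1s\sum_{j\in J}\lambda_je_j/w_j$ for every $s\in\{m,2m,\dots,2m^2\}$ and every $\lambda\in\mathbb Z_+^J$ with $\sum_j\lambda_j\le m$. There are $\binom{2m}m\le4^m$ such vectors $\lambda$. The total number of tests is at most $2^m(1+11m\ln m)+2m4^m\le e^{3m}$.

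We claim that each of these $\lambda$ satisfies

$$\rho(\lambda/w)\le\hat\rho(\lambda/w)+m. \tag{3}$$

Let $y\in\mathcal Y$ and $v=\sum_j\lambda_jy_j^+/w_j$, so that $v\le2m^2$. We may assume $v>m$. Let $s$ be the largest multiple of $m$ strictly below $v$, and obtain $\lambda'$ from $\lambda$ by setting the entries with $y_j\le0$ to zero. The test for $(\lambda',s)$ fails. Hence, $\hat\rho(\lambda/w)\ge\hat\rho(\lambda'/w)>s\ge v-m$, which proves (3).

Finally, scale $t\ne0$ such that $\sum_jw_jt_j=m$. Since $w$ is a convex combination of vectors $a(y)$ with $y\in\hat{\mathcal Y}$, we have $\hat\rho(t)\ge m$. With $\lambda_j=\lfloor w_jt_j\rfloor$, we have $\lambda/w\le t\le\lambda/w+1/w$. Therefore,

$$\rho(t)\le\rho(\lambda/w)+2m\le\hat\rho(t)+3m\le4\hat\rho(t).\qquad\square$$

The next lemma covers all supports of a given size at once.

**Lemma 4.** *Let $1\le L\le h\le k$ be integers and $\Lambda=\ln(ek/h)$. At most $3e^4k^2e^{6L}$ tests ensure that $\rho(t)\le12(h\Lambda/L)\hat\rho(t)$ for all $t$ with at most $h$ nonzero entries in $E$.*

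*Proof.* Let $b=\lceil L/\Lambda\rceil$, so that $b\le h$. Split $E$ into $\lceil h/b\rceil\le k$ groups, each of size at most $3kb/h$. Apply Lemma 3 to every nonempty subset of a group with at most $b$ elements. A group has at most $(3ek/h)^b$ such subsets. Since $\ln(3e^4k/h)\le6\Lambda$ and $b-1<L/\Lambda$, the number of tests is at most $k(3e^4k/h)^b\le3e^4k^2e^{6L}$.

A support of size at most $h$ splits into at most $h/b+\lceil h/b\rceil\le3h/b$ of these subsets. By subadditivity of $\rho$ and monotonicity of $\hat\rho$, we obtain $\rho(t)\le12(h/b)\hat\rho(t)$. □

### 4.3 Simultaneous variations of all coefficients

For general variables, positive and negative terms in (2) may cancel. We therefore need a set $\Sigma$ that detects many large entries regardless of the remaining ones. For unbiased signs, statements of this type are known from Litvak, Pajor, Rudelson, and Tomczak-Jaegermann [2005]. We need a biased version.

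**Lemma 5.** *Let $1\le\kappa<\infty$, and let $m\ge1$ and $1\le L\le h$ be integers. There is a nonempty set $\Sigma\subseteq[-1/\kappa,1]^m$ of size $O(\kappa^2m^2e^L)$ with the following property. If at least $h$ entries of $\xi\in\mathbb R^m$ exceed $1$, then $\sigma\xi>\frac14\sqrt{Lh/\kappa}$ for some $\sigma\in\Sigma$.*

*Proof.* See Appendix A. □

Lemmas 1–5 combine to give the upper bounds.

**Theorem 1.** *Let $1\le L\le k$ be an integer, $n=k/L$ and $1\le\kappa\le\infty$. There are deterministic procedures with $2k$ range queries and $O(k^6e^{6L})$ plain re-solves that achieve*

1. *loss $56\,\Phi_\kappa(n)$ on $\kappa$-boxes, for all bounded MILPs;*
2. *loss $26\,\Psi(n)$ on all boxes, for all one-sided bounded MILPs.*

*Proof.* We verify the hypothesis of Lemma 1. If the set $F$ defined below is empty, then $\rho$ vanishes on the boxes in question and there is nothing to prove.

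*Part 1, $\kappa\ge n$.* Apply Lemma 4 with $h=k$. Every $t$ is a sum of two vectors with at most $k$ nonzero entries each. Hence, $\rho\le24n\hat\rho$.

*Part 1, $\kappa<n$.* Let $F=\{j\in E\mid r_{-j}>0\}$. An admissible $\kappa$-box has $t_j=0$ for $j\in E\setminus F$. Put

$$R=n/\kappa,\quad p=(R\ln^2(eR))^{-1/3},\quad h=\lceil pk\rceil,\quad\tau=16k\sqrt{\kappa/(Lh)}.$$

Since $1\le\ln(eR)\le R$, we have $1/R\le p\le1$. It follows that $L\le h\le k$ and $h\le2pk$.

Apply Lemma 4, and apply Lemma 2 with $\epsilon=1/\kappa$ and the set $\Sigma$ of Lemma 5. As $\kappa\le k$ and $m\le2k$, this takes $O(k^6e^{6L})$ tests.

Fix $y\in\mathcal Y$ and let $H=\{j\in F\mid y_j>\tau w_j\}$. If $|H|\ge h$, then Lemma 5 with $\xi_j=y_j/(\tau w_j)$ gives a $\sigma\in\Sigma$ with $\sum_j\sigma_jy_j/w_j>4k\ge2m$, contradicting (2). Hence, $|H|<h$. By Lemma 4, every admissible $\kappa$-box satisfies

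$$\sum_{j\in E}t_jy_j^+\le\tau\sum_{j\in F}t_jw_j+\frac{12h\Lambda}L\,\hat\rho(t). \tag{4}$$

Since $\epsilon t_j\le t_{-j}$, each $y'\in\hat{\mathcal Y}$ satisfies $\sum_{j\in F}t_ja_j(y')\le2\hat\rho(t)$. By convexity, $\sum_{j\in F}t_jw_j\le2\hat\rho(t)$. Finally, $\Lambda\le\ln(eR)$, and so

$$\tau\le\frac{16n}{\sqrt{Rp}}=16\,\Phi_\kappa(n)\quad\text{and}\quad\frac{12h\Lambda}L\le24pn\ln(eR)=24\,\Phi_\kappa(n).$$

Thus, (4) yields $\rho(t)\le56\,\Phi_\kappa(n)\hat\rho(t)$.

*Part 2.* Let $F=E$. Now $m\le k$, and $y_j\ge0$ for all $j\in E$ and $y\in\mathcal Y$. Put $p=1/\Psi(n)\in[1/n,1]$, $h=\lceil pk\rceil$ and $\tau=2k/h$. Apply Lemma 4, and apply Lemma 2 with $\epsilon=0$ and $\Sigma=\{\mathbf 1\}$, where $\mathbf 1$ is the vector of ones.

By (2), fewer than $h$ indices satisfy $y_j>\tau w_j$, so (4) holds for all admissible boxes. Here, $\sum_jt_jw_j\le\hat\rho(t)$, $\tau\le2\Psi(n)$ and $12h\Lambda/L\le24pn\ln(en)=24\Psi(n)$. □

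### 4.4 Special cases

Without Lemma 4 we obtain rules that can be checked by hand and need few re-solves. Let $\mu(t)=\max_{j\in E}t_j/r_j$ be the largest percentage that enters the 100% rule, and note that $\mu(t)\le\rho(t)$.

**Corollary 1.** *Suppose the $2k$ initial range queries have been made.*

1. *For a one-sided instance, at most $1+11k\ln k$ plain re-solves give weights $w$ such that accepting the admissible boxes with*
$$2k\,\mu(t)\sum_jw_jt_j\le1$$
*has loss at most $\sqrt{2k}$ on all boxes.*
2. *For any instance, at most $4k(1+11k\ln k)$ plain re-solves give weights $w$ such that accepting the admissible boxes with*
$$4k^2\mu(t)\Big(\sum_jw_jt_j\Big)^2\le1$$
*has loss at most $(2k)^{2/3}$ on symmetric boxes.*

*Proof.* For Part 1, take $w$ from Part 2 of the preceding proof. For $y\in\mathcal Y$, the Cauchy–Schwarz inequality and (2) give

$$\Big(\sum_{j\in E}t_jy_j\Big)^2\le\sum_{j\in E}t_jw_j\cdot\sum_{j\in E}t_jy_j\frac{y_j}{w_j}\le2k\,\mu(t)\sum_{j\in E}t_jw_j\le2k\,\rho(t)^2.$$

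So the left-hand side of the rule lies between $\rho(t)^2$ and $2k\rho(t)^2$.

For Part 2, let $F$ contain exactly one index of $E\cap\{i,-i\}$ for each $i$ such that this set is nonempty and $r_i,r_{-i}>0$. Take a Hadamard matrix of order at least $m$ and less than $2m$, and restrict it to $m$ columns. Apply Lemma 2 with $\epsilon=1$, letting $\Sigma$ consist of the rows and their negatives. Averaging the squares in (2) gives $\sum_{j\in F}(y_j/w_j)^2\le4k^2$.

For an admissible symmetric box, $\sum_{j\in E}t_jy_j^+=\sum_{j\in F}t_j|y_j|$. Hölder's inequality gives

$$\Big(\sum_{j\in F}t_j|y_j|\Big)^3\le\Big(\sum_{j\in F}t_jw_j\Big)^2\sum_{j\in F}t_j|y_j|\Big(\frac{y_j}{w_j}\Big)^2\le4k^2\mu(t)\Big(\sum_{j\in F}t_jw_j\Big)^2\le4k^2\rho(t)^3.$$

So the left-hand side of the rule lies between $\rho(t)^3$ and $4k^2\rho(t)^3$. □

**Example 2.** We revisit the first program of Example 1 with $k=50$. The initial weights are $w_i=1/50$, and the first test passes. After this single re-solve, Corollary 1 accepts $[-\theta,\theta]^{50}$ for $\theta\le0.1$. The 100% rule requires $\theta\le0.02$. □

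The black-box restriction matters, as the next corollary shows.

**Corollary 2.** *If the model may be extended by $k$ binary and $2k$ continuous variables, then $O(k\ln k)$ queries to the extended model achieve loss $2\sqrt k$ on all boxes, for every bounded MILP.*

*Proof.* Let $B$ bound all $|u_i|$. Add variables $s_j\ge0$ and $\delta_i\in\{0,1\}$ with objective function coefficients zero, subject to

$$x_i-x_i^*=s_i-s_{-i},\quad s_i\le B\delta_i,\quad s_{-i}\le B(1-\delta_i).$$

Then $s_j=u_j^+$, and the new instance is one-sided in the $2k$ variables $s_j$. By (1), $D(t)$ is safe if and only if $\prod_j[0,t_j]$ is safe for the new instance. Apply Part 1 of Corollary 1. □

## 5 Lower bounds

We now show that Theorem 1 cannot be improved by more than a constant factor. Starting from a base instance, we choose a random set $S$ of coordinates and form two variants. One has an extra solution that makes a box on $S$ unsafe. In the other, solutions are deleted so that a much larger box on $S$ becomes safe. A query is unlikely to notice either modification.

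### 5.1 Three similar instances

Fix integers $L,\kappa\ge1$ and a rational $p\in[e^{-L},1/3]$. Put

$$\ell=\ln(1/p)>1\quad\text{and}\quad b=L/\ell\ge1,$$

and fix a rational $\Gamma\in[12b,13b]$. We treat two settings together. In each, $U$ is a random vector in a set $\mathcal U$ with independent coordinates and $\mathbb P(U_i=1)=p$.

- In the *ternary setting*, $\mathcal U=\{-1,0,1\}^k$ and $\mathbb P(U_i=-1)=pe^{p\ell}$. We assume $kp^3\ell^2\le\kappa L$.
- In the *binary setting*, $\mathcal U=\{0,1\}^k$ and $\kappa=1$. We assume $kp^2\ell\le L$.

Note that $p\ell\le1/e$ and $e^{p\ell}<3/2$. Let $S=\{i\mid U_i=1\}$, and define

$$\omega(u)=\sum_{i\in K}\big(u_i^++u_{-i}^+/\kappa\big)\quad\text{and}\quad\gamma(u)=\min\{\omega(u),\ L+2p\,\omega(u)\}.$$

Let $\omega_S(u)$ be the part of the first sum with $i\in S$. The three instances are given by

$$\begin{aligned}
\mathcal Z^0&=\{(u,g)\mid u\in\mathcal U,\ \gamma(u)\le g\le k+\Gamma\},\\
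\mathcal Z^+&=\mathcal Z^0\cup\{(U,\Gamma)\},\\
\mathcal Z^-&=\{(u,g)\in\mathcal Z^0\mid\omega_S(u)\le L+2p\,\omega(u)\}.
\end{aligned}$$

Each is the set of objective points of a bounded MILP with $O(k)$ variables and constraints. Indeed, binary variables for the $u_j^+$ make $\omega$ and $\omega_S$ linear. Two further binary variables select the term of the minimum and the extra point. We take $x_K=u+\mathbf 1$ in the ternary setting and $x_K=u$ in the binary setting, and we maximize $-g$. In all three instances, $(0,0)$ is the only optimal objective point.

The first lemma shows that a fixed point is unlikely to be deleted.

**Lemma 6.** *A fixed point of $\mathcal Z^0$ lies outside $\mathcal Z^-$ with probability at most $e^{-L}$.*

*Proof.* The terms of $\omega(u)$ lie in $[0,1]$, and each enters $\omega_S(u)$ independently with probability $p$. Hence, $\mathbb E\,e^{\omega_S(u)}\le e^{(e-1)p\,\omega(u)}$. Apply Markov's inequality. □

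The second lemma shows that the extra point, averaged over any event that is not too unlikely, is no better than a mixture of base points. The use of a conditional mean follows Csiszár [1984].

**Lemma 7.** *Let $A\subseteq\mathcal U$ satisfy $\mathbb P(U\in A)\ge e^{-L}$, and let $z=\mathbb E[U\mid U\in A]$. There is a random vector $V\in\mathcal U$ with*

$$\mathbb EV=z,\qquad\lfloor z_i\rfloor\le V_i\le\lceil z_i\rceil\ \ (i\in K),\qquad\mathbb E\,\gamma(V)\le\Gamma.$$

*Proof.* Let $M(s)=\mathbb E\,e^{sU_1}$. For $\lambda\in\mathbb R^k$, Jensen's inequality gives $e^{\lambda z}\le\mathbb E[e^{\lambda U}\mid U\in A]\le e^L\prod_iM(\lambda_i)$. That is,

$$\sum_{i\in K}\big(\lambda_iz_i-\ln M(\lambda_i)\big)\le L. \tag{5}$$

We have $M(\pm\ell)\le5/2<e$. Take $\lambda_i=\ell\operatorname{sgn}(z_i)$ if $|z_i|>1/\ell$, and $\lambda_i=0$ otherwise. Then (5) yields

$$\sum_{i\in K}(|z_i|-1/\ell)^+\le b. \tag{6}$$

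We next show that

$$p\,\omega(z)\le5b. \tag{7}$$

In the binary setting, take all $\lambda_i=1$. This gives $\omega(z)\le L+2pk$, and so $p\,\omega(z)\le pL+2p^2k\le3b$.

In the ternary setting, put $s=p\ell\le1/e$. Direct calculation gives

$$M(s)=1\quad\text{and}\quad M(-s)=1+p(e^s-1)(e^s-e^{-s})\le1+3ps^2.$$

Taking $\lambda_i=s$ where $z_i>0$, and zero elsewhere, gives $s\sum_iz_i^+\le L$. Taking $\lambda_i=-s$ where $z_i<0$, and zero elsewhere, gives

$$s\sum_{i\in K}z_{-i}^+\le L+3kp^3\ell^2\le4\kappa L.$$

Thus, $s\,\omega(z)\le5L$, which is (7).

Finally, let $\vartheta$ be uniform on $(0,1)$. Put $V_i=\operatorname{sgn}(z_i)$ if $|z_i|>\vartheta$, and $V_i=0$ otherwise. The first two claims are immediate, and $\mathbb E\,\omega(V)=\omega(z)$. Bound $\gamma(V)$ by its second term if $\vartheta\le1/\ell$, and by its first term otherwise. By (6) and (7),

$$\mathbb E\,\gamma(V)\le\frac L\ell+2p\,\omega(z)+\sum_{i\in K}(|z_i|-1/\ell)^+\le12b\le\Gamma.\qquad\square$$

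### 5.2 The case of integer variables

**Lemma 8.** *Fix a range query or a re-solve, together with a correct answer for $\mathcal Z^0$. With probability at least $1-2e^{-L}$, the answer is also correct for both $\mathcal Z^+$ and $\mathcal Z^-$.*

*Proof.* Reports of infeasibility or of an infinite range remain correct, because neither variant has a new vector $u$. Any other answer remains correct for $\mathcal Z^-\subseteq\mathcal Z^0$ if the returned point is not deleted. Lemma 6 bounds the probability of deletion.

Now consider $\mathcal Z^+$ and a re-solve with optimal value $v$ on $\mathcal Z^0$. We may round its bounds to integers. The answer is incorrect only if $U$ lies in the set $A$ of vectors $u\in\mathcal U$ that satisfy the bounds and $\Delta u-\lambda\Gamma>v$.

Assume that $\mathbb P(U\in A)\ge e^{-L}$, and take $z$ and $V$ from Lemma 7. Then $z$ satisfies the integer bounds, and hence so does $V$. Since $(V,\gamma(V))\in\mathcal Z^0$, we obtain

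$$v\ge\mathbb E[\Delta V-\lambda\gamma(V)]\ge\Delta z-\lambda\Gamma>v,$$

a contradiction.

A finite range $\theta$ in direction $d$ is incorrect for $\mathcal Z^+$ only if $\theta dU>\Gamma$. This is the preceding event for the plain re-solve at $\Delta=\theta d$, which has $v=0$. □

### 5.3 The case of continuous variables

The convex hulls of the three sets are rational polytopes. They define bounded LPs with the same sensitivity regions, and these LPs are one-sided in the binary setting. For them we can allow all queries.

**Lemma 9.** *Fix any query, together with a correct answer for $\operatorname{conv}\mathcal Z^0$. With probability at least $1-(k+3)e^{-L}$, the answer is also correct for both $\operatorname{conv}\mathcal Z^+$ and $\operatorname{conv}\mathcal Z^-$.*

*Proof.* Let $\mathcal P=\operatorname{conv}\mathcal Z^0$. By Carathéodory's theorem, a returned point is a convex combination of at most $k+2$ points of $\mathcal Z^0$. By Lemma 6, the answer is incorrect for $\operatorname{conv}\mathcal Z^-$ with probability at most $(k+2)e^{-L}$.

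For $\operatorname{conv}\mathcal Z^+$, range queries are handled as in Lemma 8. Consider a convex scalarization with optimal value $f^*$ on $\mathcal P$, where $f^*=\infty$ in case of infeasibility. The set $C'=\{v\in C\mid f(v)<f^*\}$ is convex and disjoint from $\mathcal P$. Define

$$W=\{(1+s)v-sv'\mid v\in C',\ v'\in\mathcal P,\ s\ge0\}.$$

The set $W$ is convex because $C'$ and $\mathcal P$ are. It is also disjoint from $\mathcal P$, since $(1+s)v-sv'\in\mathcal P$ would imply $v\in\mathcal P$.

If the answer is incorrect, then some $v\in C'$ equals $\beta(U,\Gamma)+(1-\beta)v'$ with $v'\in\mathcal P$ and $0<\beta\le1$. It follows that $(U,\Gamma)\in W$. Assume that the latter event has probability at least $e^{-L}$, and apply Lemma 7 to it. By convexity, $(z,\Gamma)\in W$. However, $(z,\Gamma)$ lies between the points $(z,\mathbb E\gamma(V))$ and $(z,k+\Gamma)$ of $\mathcal P$, a contradiction. □

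### 5.4 The best possible loss

**Theorem 2.** *Let $N\ge1$ and $1\le\kappa\le\infty$. Put $L=\lceil\ln(10(k+3)N)\rceil$ and $n=k/L$, and assume $n\ge1$. Suppose a possibly randomized procedure with at most $N$ queries achieves loss $\alpha$ on $\kappa$-boxes.*

1. *We have $\alpha\ge\Phi_\kappa(n)/400$ if it does so for all bounded LPs. The same holds if it does so for all bounded MILPs with $x_K\in\{0,1,2\}^k$, using only range queries and re-solves.*
2. *We have $\alpha\ge\Psi(n)/400$ if it does so for all one-sided bounded LPs. The same holds if it does so for all bounded MILPs with $x_K\in\{0,1\}^k$, using only range queries and re-solves.*

*Proof.* We use the ternary setting for Part 1 and the binary setting for Part 2, with convex hulls in the case of LPs. In the construction, we replace $\kappa$ by $\kappa'=\lfloor\min\{\kappa,n\}\rfloor$ in Part 1 and by $\kappa'=1$ in Part 2. Every $\kappa'$-box is a $\kappa$-box.

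We first show that every $p$ satisfying the assumptions of Subsection 5.1 gives

$$\alpha\ge\frac{pk}{26b}=\frac{p\ell n}{26}. \tag{8}$$

Since $\alpha\ge1$, we may assume $pk>26b\ge26$. Chernoff's bound then gives $\mathbb P(|S|<pk/2)\le e^{-pk/8}<1/10$.

Fix an answer to each query for the base instance. For the two variants, give the same answer whenever it is correct. Run the procedure on all three instances with the same random bits, drawn independently of $U$. The run on the base instance does not depend on $U$. By Lemma 8 or Lemma 9, the three runs therefore coincide with probability at least $1-N(k+3)e^{-L}\ge9/10$.

The procedure fails on each variant with probability at most $1/3$, and $2/3+2/10<1$. Hence, there is an outcome in which $|S|\ge pk/2$ and one rule has loss at most $\alpha$ for both variants.

Let $t_i=1$ and $t_{-i}=1/\kappa'$ for $i\in S$, and let all other tolerances be zero. For $(u,g)\in\mathcal Z^-$,

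$$\sum_jt_ju_j^+=\omega_S(u)\le\min\{\omega(u),\ L+2p\,\omega(u)\}\le g.$$

So $D(t)$ is safe for $\mathcal Z^-$, and the rule accepts $D(t/\alpha)$. The latter box must then be safe for $\mathcal Z^+$. Applying (1) to the point $(U,\Gamma)$ gives $|S|/\alpha\le\Gamma\le13b$, which proves (8).

It remains to choose $p$. Let $R=n/\kappa'$. Put $p_0=(R\ln^2(eR))^{-1/3}$ in Part 1 and $p_0=(R\ln(eR))^{-1/2}$ in Part 2. In both cases, $1/R\le p_0\le R^{-1/3}$. Choose a rational $p\in[p_0/4,p_0/3]$. Then $e^{-L}\le1/(4k)\le p\le1/3$ and

$$\tfrac13\ln(eR)\le\ell\le2\ln(eR).$$

This gives $p^3\ell^2\le1/R=\kappa'L/k$ in Part 1 and $p^2\ell\le1/R=L/k$ in Part 2, as required.

By (8), $\alpha\ge np_0\ln(eR)/312$. In Part 1, the numerator equals $\Phi_{\kappa'}(n)\ge2^{-1/3}\Phi_\kappa(n)$. In Part 2, it equals $\Psi(n)$. □

We can now state the main result.

**Theorem 3.** *Let $k\ge2$, $k^7\le N\le e^k$, $n=k/\ln N$ and $1\le\kappa\le\infty$. Up to absolute constant factors, the best loss on $\kappa$-boxes that a procedure with $N$ queries can achieve is*

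1. *$\Phi_\kappa(n)$ for the class of all bounded MILPs;*
2. *$\Psi(n)$ for the class of one-sided bounded MILPs.*

*If convex scalarizations are excluded, the two statements also hold for the subclasses with $x_K\in\{0,1,2\}^k$ and $x_K\in\{0,1\}^k$, respectively.*

*Proof.* The functions $\Phi_\kappa$ and $\Psi$ change by at most a constant factor when $n$ does, uniformly in $\kappa$.

For the upper bounds, apply Theorem 1 with $L=\lfloor(\ln N)/50\rfloor$. Since $k^6e^{6L}\le N^{0.98}$, we have $L\ge1$ and the budget suffices once $k$ exceeds an absolute constant. For smaller $k$, the 100% rule has bounded loss.

For the lower bounds, apply Theorem 2, where $\ln N\le L\le2\ln N$. If $L>k$, then $k/\ln N\le2$ and the claim follows from $\alpha\ge1$. □

Theorem 2 also applies to budgets below $k^7$. In particular, Part 1 of Corollary 1 is optimal up to a constant factor among procedures with $k^a$ queries, for any fixed $a>1$. At the other end of the range, a constant loss requires a number of range queries and re-solves that is exponential in $k$, even for binary variables.

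## 6 Conclusions

This paper determines how far the 100% rule can be improved by black-box re-optimization of a bounded MILP. For budgets between $k^7$ and $e^k$, the upper and lower bounds agree up to absolute constants. For polynomial budgets, the exponent of the loss is $1/2$ for one-sided instances. For general instances it is $2/3$ on symmetric boxes and $1$ on arbitrary boxes. The sensitivity region itself cannot be approximated within any finite factor with fewer than exponentially many queries.

Both explicit rules of Corollary 1 use the solver only through ranging and changes of the objective. For general variables and arbitrary boxes, no scalarization method with a polynomial budget gains more than a logarithmic factor. A reformulation with $k$ additional binary variables, however, reduces the loss to $2\sqrt k$.

Our lower bounds count queries, and they do not restrict methods that inspect the model or the branching tree. For the subclasses with binary or ternary $x_K$, we have proved them only for range queries and re-solves. We have not optimized the constants, and the average behavior of the rules on practical instances remains to be tested.

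## Appendix

### A Proofs of Proposition 1 and Lemma 5

**Proof of Proposition 1.** Let

$$\mathcal Z^0=\{(0,0)\}\cup\{(u,1)\mid u\in\{0,1\}^k,\ \mathbf 1u\ge k/4\}.$$

Choose $U\in\{0,1\}^k$ uniformly at random. Put $\Delta=U-\frac34\mathbf 1$ and $\mathcal Z^-=\{(u,g)\in\mathcal Z^0\mid\Delta u\le0\}$. Both sets arise from binary programs with a unique optimal solution, using one extra binary variable for $g$.

By Hoeffding's inequality, a fixed point of $\mathcal Z^0$ is deleted with probability at most $e^{-k/32}$. An answer for $\mathcal Z^0$ remains correct for $\mathcal Z^-$ unless it contains a deleted point. Couple the runs as in the proof of Theorem 2. They coincide with probability at least $9/10$. Also, $\mathbf 1U\ge k/4$ with probability at least $1-e^{-k/8}\ge9/10$.

If the procedure succeeded with probability $2/3$ on each instance, there would be an outcome with $\mathbf 1U\ge k/4$ in which one set $\hat\Omega$ is valid for both. The ray $\{\theta\Delta\mid\theta\ge0\}$ lies in the sensitivity region of $\mathcal Z^-$, and hence in $\hat\Omega$. But $(U,1)\in\mathcal Z^0$ and $\Delta U>0$. So the ray leaves the sensitivity region of $\mathcal Z^0$, a contradiction. □

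**Proof of Lemma 5.** Let $q=1/(4\kappa)$ and $T=\frac14\sqrt{Lh/\kappa}$. Under $\mathbb P$, let $\sigma_j=\beta_j-q$, where the $\beta_j$ are independent Bernoulli variables with mean $q$. Then $\sigma\in[-1/\kappa,1]^m$.

Fix $\xi$ and a set $H$ of $h$ indices with $\xi_j>1$. Obtain $\mathbb P'$ from $\mathbb P$ by raising the mean of $\beta_j$ to $q+\delta$ for $j\in H$, where $\delta=\frac12\sqrt{qL/h}\le\frac14$. Then $\mathbb E'[\sigma\xi]>\delta h=T$.

Let $X=\sigma\xi-\mathbb E'[\sigma\xi]$, and let $s^2=\mathbb E'X^2>0$. Under $\mathbb P'$, each $\beta_j$ has mean in $[q,1/2]$. Its variance $v_j$ is therefore at least $q/2$, and its fourth central moment is at most $v_j\le(2/q)v_j^2$. By independence, and since $2/q\ge3$, we have $\mathbb E'X^4\le(2/q)s^4$. The Hölder and Cauchy–Schwarz inequalities give

$$s\sqrt{q/2}\le\frac{s^3}{\sqrt{\mathbb E'X^4}}\le\mathbb E'|X|=2\,\mathbb E'X^+\le2s\sqrt{\mathbb P'(X>0)}.$$

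Hence, $\mathbb P'(\sigma\xi>T)\ge q/8$. The likelihood ratio satisfies

$$\mathbb E\Big[\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\Big]=\Big(1+\frac{\delta^2}{q(1-q)}\Big)^h\le e^{L/3}.$$

Another application of the Cauchy–Schwarz inequality yields $\mathbb P(\sigma\xi>T)\ge\pi$, where $\pi=q^2e^{-L/3}/64$.

The event $\{\sigma\xi>T\}$ is the intersection of the cube $\{0,1\}^m$ of vectors $\beta$ with a halfspace. There are at most $2\sum_{i=0}^m\binom{2^m-1}i\le2^{m^2+1}$ such intersections [Cover, 1965]. Let $\Sigma$ consist of $\lceil2m^2/\pi\rceil$ independent samples from $\mathbb P$. The probability that it misses some intersection of measure at least $\pi$ is at most $2^{m^2+1}e^{-2m^2}<1$. Thus, a suitable $\Sigma$ exists, and it does not depend on the MILP. □
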